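# What Difference Equations Make Independent: Δ-Separation and the Second-Order Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Difference-Based Causal Model* (DBCM) combines unknown mechanisms with known identities such as $x^{t+1}=x^t+v^t$. We ask which conditional independences such a model entails. Neither d-separation nor its extension to deterministic nodes finds them all. We present *Δ-separation*, a polynomial-time criterion, and prove it sound and complete for every Bayesian network that mixes noisy mechanisms, unknown noise-free mechanisms and known linear identities. For each DBCM structure we construct one time-invariant model that has exactly the Δ-separations as its independences. We then find a sharp threshold. If all variables have order at most two, as in Newtonian mechanics, the criterion is graphical and does not depend on the lengths of the time steps. If any variable has order three or more, no graphical criterion exists, and it is undecidable whether an independence of a given shape is entailed for some choice of time lags.

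## 1 INTRODUCTION AND MOTIVATION

Constraint-based causal discovery depends on knowing which independences follow from a causal structure. For ordinary Bayesian networks the answer is d-separation, and some distribution exhibits no others [Geiger and Pearl, 1988]. When certain nodes are unspecified functions of their parents, the answer is D-separation [Geiger et al., 1990].

Voortman, Dash and Druzdzel [2010], building on Iwasaki and Simon [1994], study dynamic models in which every arc across time comes from adding a difference to a variable. They prove their learning algorithm, DBCL, correct under faithfulness, and argue informally that the deterministic sums do not disturb its tests. Those sums are more than deterministic, however. They can be solved for any of their terms, and several of them can cancel. This leaves open what a DBCM entails, and hence what faithfulness to one should mean.

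This paper settles the question. We give a complete criterion for a class of networks that includes both DBCMs and the networks covered by D-separation. We show that it remains complete when the mechanisms cannot change over time, and that it agrees with d-separation on the tests in the correctness theorems for DBCL. Finally, we prove that the independences of a DBCM have a graphical description if and only if no variable has order above two.

## 2 MODELS WITH LINEAR IDENTITIES

Consider the damped oscillator of Voortman et al. [2010]. Within a time slice, position $x$ causes a spring force $F_x$, velocity $v$ causes a viscous force $F_v$, and these forces and the mass $m$ cause the acceleration $a$. Across slices, $x^{t+1}=x^t+v^t$ and $v^{t+1}=v^t+a^t$. Whatever the force laws are,

$$(F_v^1\perp\!\!\!\perp x^0\mid x^1,x^2),$$

because $v^1=x^2-x^1$. Yet the path $F_v^1\leftarrow v^1\leftarrow a^0\leftarrow F_x^0\leftarrow x^0$ is open under both d-separation and D-separation.

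**Definition 1** (DBCM). *A DBCM structure consists of finitely many variables $X$, each with an order $k(X)\ge0$, and an acyclic contemporaneous graph on the slice $\boldsymbol V^t=\{\Delta^lX^t:0\le l\le k(X)\}$, the same for all $t\ge 0$. The nodes with $l<k(X)$ are* integral. *They have no contemporaneous parents and satisfy*

$$\Delta^lX^{t+1}=\Delta^lX^t+\Delta^{l+1}X^t .$$

*A DBCM with this structure sets each other node to $Y^t:=f_Y(Pa(Y^t),\gamma_Y^t)$, where neither $f_Y$ nor the law of $\gamma_Y^t$ depends on $t$. The initial values of the integral nodes have structural equations of their own, along a DAG that is part of the structure. All noise terms are jointly independent.*

In our examples the initial values are independent. It is convenient to work in a larger class.

**Definition 2** (identity network). *An identity network is a finite DAG with real-valued nodes of three kinds:*

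1. *a* noisy *node is an unspecified Borel function of its parents and its own independent noise;*
2. *a* noise-free *node is an unspecified Borel function of its parents;*
3. *a* linear *node is a known linear combination of its parents.*

Nodes of the first two kinds are *basic*. List them in topological order as $Z_1,\dots,Z_N$. By substitution, every node is a linear form in the $Z_i$, and we say that $Z_i$ *occurs* in a form if its coefficient is nonzero.

A *query* consists of three finite sets $A,B,C$ of forms. These need not be nodes. A set of forms carries the same information as its span, and in sums, intersections and inclusions of subspaces we identify the two. A structure *entails* $(A\perp\!\!\!\perp B\mid C)$ if the statement holds in every model with that structure.

A DBCM unrolled to a finite horizon is an identity network without noise-free nodes, with the added requirement that its mechanisms repeat.

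### 2.1 COMPARISON WITH EARLIER CRITERIA

The closest earlier result is the completeness of D-separation [Geiger et al., 1990; see also Shachter, 1988]. That criterion propagates determination only from parents to children, which is all that unknown functions allow. Chen and Darwiche [2024] study the identification of effects in the same setting. Lemeire et al. [2012] treat discovery when determinism makes variables carry equivalent information, and Yang et al. [2022] treat it in fully linear models.

Known sums and differences are common in applied work. Berrie et al. [2023] discuss how to draw them. Knaus and Pfleiderer [2026] and Rodrigues and Hatfield [2026] use difference nodes to justify adjustment in difference-in-differences. We know of no earlier complete criterion for arbitrary linear identities combined with arbitrary mechanisms.

For time-series graphs without identities, Gerhardus et al. [2023] reduce common-ancestor queries to linear Diophantine equations. Li [2024] proves that entailment is undecidable when two networks are imposed at once. Our undecidability result concerns a single fixed structure, in which every individual query is easy.

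## 3 Δ-SEPARATION

Let $P_i$ be the span of the parents of $Z_i$, and let $\Phi_i=P_i+\mathbb RZ_i$ be the span of its family. For an index set $I$, write $\Phi_I=\sum_{i\in I}\Phi_i$ and $L_I=\mathrm{span}\{Z_i:i\in I\}$. A query determines two further objects:

- Its *ancestral set* $S$ is the smallest index set with $A+B+C\subseteq L_S$ and $P_i\subseteq L_S$ for all $i\in S$.
- Its *closure* $\bar C$ is obtained from the span of $C$ by repeatedly adjoining any noise-free $Z_i$, $i\in S$, whose parents lie in the current span.

In every model, $\bar C$ is a function of $C$.

**Definition 3** (Δ-separation). *$C$ Δ-separates $A$ from $B$ if $S$ can be divided into two possibly empty parts $I$ and $J$ such that*

$$(A+\bar C+\Phi_I)\cap(B+\bar C+\Phi_J)=\bar C .$$

In words, the relevant mechanisms can be divided between the two sides so that every linear combination available to both is already known. We call $(I,J)$ a *witness*.

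**Theorem 1** (soundness and completeness). *An identity network entails $(A\perp\!\!\!\perp B\mid C)$ if and only if $C$ Δ-separates $A$ from $B$.*

Repeating the same mechanisms in every slice could conceivably force more independences. It does not, and one explicit model shows this for all queries at once.

**Theorem 2** (a faithful DBCM). *Given a DBCM structure, generate every basic node by*

$$Z_i:=\sum_{p\in Pa(Z_i)}\beta_{ip}\,p+\sigma_i\varepsilon_i ,$$

*where $\beta_{ip}$ is uniform on $\{-1,0,1\}$, $\sigma_i$ is uniform on $\{1,2\}$, and $\varepsilon_i$ is standard normal. All of these are independent and are drawn afresh at each time. In this DBCM, at all horizons, $(A\perp\!\!\!\perp B\mid C)$ holds if and only if $C$ Δ-separates $A$ from $B$.*

The random coefficients are part of the noise term, so this model is time-invariant. Hence a DBCM structure entails exactly its Δ-separations.

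### 3.1 THE ALGORITHM

No search over partitions is needed. The following procedure combines moralization [Lauritzen et al., 1990] with the standard way of finding the components of a matroid from an echelon form [Oxley, 2011].

**Algorithm 1** (testing Δ-separation).
**Input:** *an identity network and a query $A,B,C$.*
**Output:** *whether the independence is entailed.*

1. *Compute $S$ and $\bar C$, and put a basis of $\bar C$ in reduced row echelon form. Let $\mathrm{rem}(\phi)$ be what remains of a form $\phi$ after these rows are used to eliminate its pivot coordinates.*
2. *Build an undirected graph on $S\cup\{\star_A,\star_B\}$:*
   - (a) *Join any two indices that occur in the same row.*
   - (b) *For each $i\in S$ and each parent $p$ of $Z_i$, join $i$ to the indices occurring in $\mathrm{rem}(p)$.*
   - (c) *For each $\phi\in A$, join $\star_A$ to the indices occurring in $\mathrm{rem}(\phi)$. Do likewise for $B$.*
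3. *Answer yes if and only if no path connects $\star_A$ to $\star_B$.*

With rational coefficients, the algorithm runs in polynomial time.

### 3.2 THE TESTS USED BY DBCL

No DBCM with an integral variable $Y$ is faithful to its unrolled graph in the usual sense. The adjacent nodes $Y^1$ and $Y^2$ are independent given $Y^0$ and $\Delta Y^0$. The tests in Theorems 1 and 2 of Voortman et al. [2010], however, condition only on the latest slice. Such tests are safe at every order.

**Theorem 3** (conditioning on the latest slice). *Let $A,B,C$ be disjoint sets of nodes in slices $0,\dots,T$ of a DBCM structure, with $C\subseteq\boldsymbol V^T$. Then $(A\perp\!\!\!\perp B\mid C)$ is entailed if and only if $C$ d-separates $A$ from $B$.*

Faithfulness with respect to Δ-separation therefore gives those tests their intended meaning. By Theorem 2, it can be satisfied for every structure.

## 4 RESULTS

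We now ask when Δ-separation can be replaced by reasoning about the graph. In this section $A,B,C$ are disjoint sets of nodes.

A statement can be written as a word whose $t$-th letter records which nodes of slice $t$ belong to $A$, $B$ and $C$. The entailed statements form the *independence language* of the structure.

We call a criterion *graphical* if it can be expressed in monadic second-order (MSO) logic on the unrolled graph, with nodes labeled by variable name. This logic quantifies over nodes and sets of nodes, so it covers paths, colliders, ancestors, d-separation and D-separation. A set of finite words is MSO-definable if and only if it is regular, and the translation is effective [Büchi, 1960]. Each node is specified by a position in the word and one of finitely many names, so every graphical criterion defines a regular language.

We also consider statements with unspecified lags. A *template* gives each of $A,B,C$ as a finite union of windows

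$$\{Y^t:t\ge0,\ \ell(n)\le t\le\ell'(n)\},$$

where $\ell,\ell'$ are affine functions of $n\in\mathbb N^r$ with integer coefficients. Its *solution set* consists of the $n$ for which the three sets are disjoint and the independence is entailed.

By *changing the step lengths* we mean using the equations $Y^{t+1}=Y^t+h_t\,\Delta Y^t$ with known $h_t>0$.

### 4.1 ORDER AT MOST TWO

Let $C^*$ be the set of nodes of $An(A\cup B\cup C)$ that lie in the span of $C$.

**Theorem 4** (second-order systems are graphical). *Suppose every variable has order at most two. Then:*

1. *$(A\perp\!\!\!\perp B\mid C)$ is entailed if and only if $C^*$ d-separates $A\setminus C^*$ from $B\setminus C^*$.*
2. *Changing the step lengths does not change which statements are entailed.*
3. *The criterion in part 1 is graphical, and the independence language is regular.*
4. *The solution set of every template is effectively definable in Presburger arithmetic, so its emptiness is decidable.*

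The set $C^*$ can be found from a five-state table given in the Appendix.

For the oscillator, let $O^t=\{x^t,F_x^t,F_v^t,m^t\}$ be the observed variables. Conditioning on $O^t\cup O^{t+1}$ puts both $x^t$ and $v^t$ in $C^*$, and so

$$(O^{t+2}\perp\!\!\!\perp O^0,\dots,O^{t-1}\mid O^t,O^{t+1}).$$

Voortman et al. [2010, Section 2.1] describe this marginal as infinite-order Markovian. Its projected graph does have arcs at unbounded lags, but its distribution is second-order Markov, as direct substitution also shows. The discrepancy arises because d-separation is incomplete here.

### 4.2 ORDER THREE AND HIGHER

Take a single variable of order three, with differences $v$, $a$ and a parentless jerk $j$. Then

$$v^2=v^0+2a^0+j^0,\qquad x^5=x^0+5v^0+10a^0+6j^0+3j^1+j^2 .$$

The set $C=\{x^0,j^0,v^2,x^5\}$ has the basis $x^0,\ j^0,\ v^0+2a^0,\ 3j^1+j^2$. Algorithm 1 gives

$$(v^0\perp\!\!\!\perp j^1\mid x^0,j^0,v^2,x^5).$$

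The six forms in this statement are linearly independent, and $C$ determines no node outside itself. Nevertheless the path

$$v^0\to x^1\to x^2\to x^3\to x^4\to x^5\leftarrow v^4\leftarrow a^3\leftarrow a^2\leftarrow j^1$$

is open. If $x^5$ is replaced by $x^t$ with $t\ge4$, the last basis vector acquires the term $\tfrac12t(t-5)\,a^0$, and the independence is entailed only for $t=5$.

This is a discrete form of a classical fact about Birkhoff interpolation. Whether two values and one intermediate slope determine a parabola depends on where they are measured [Lorentz et al., 1983]. In a DBCM, such coincidences can express any Diophantine equation.

**Theorem 5** (third-order systems are not graphical). *Fix any DBCM structure with a variable of order at least three. Then:*

1. *Every recursively enumerable subset of $\mathbb N$ is a coordinate projection of the solution set of a template. It is undecidable whether a given template has a solution.*
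2. *The independence language is not regular, so no graphical criterion is both sound and complete.*
3. *Changing the step lengths can change which statements are entailed.*

## 5 DISCUSSION

The independences of a DBCM are its Δ-separations, and second order is exactly the limit of graphical reasoning about them. Up to that order, it suffices to enlarge the conditioning set and apply d-separation. Beyond it, the arithmetic of the time indices matters. A learner that conditions on several slices must allow for this. One that conditions only on the latest slice need not.

Theorem 1 does not involve time. It applies equally to change scores, accounting identities and additive fixed effects. For instance, it decides whether an additively separable model entails that a change in untreated outcomes is independent of treatment given covariates. When the answer is no, its proof constructs a counterexample.

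Two restrictions remain. Theorems 2–5 allow noise in every non-integral equation, and we have not treated noise-free mechanisms that must also repeat over time. We also do not impose stationarity. With a complete DAG on the initial values, Δ-separation is sound for stationary DBCMs, but we have not proved it complete for that subclass.

## APPENDIX: PROOFS

The nodes $Z_i$, $i\in S$, are generated without reference to the other basic nodes, so we renumber and take $S=\{1,\dots,N\}$. By minimality of $S$, each $i\in S$ starts a *chain* $i=i_0<\dots<i_d$. This means that $Z_{i_{r-1}}$ occurs in a parent of $Z_{i_r}$ for each $r\ge1$, and $Z_{i_d}$ occurs in a form of the query.

**Theorem 1** (soundness and completeness).

*Proof.* ⇐ We use weak union and contraction, which hold for arbitrary random variables [Dawid, 1979]. Call a pair of subspaces $(U,W)$ *good* if $(U\perp\!\!\!\perp W\mid U\cap W)$.

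If $(U,W)$ is good and $U\subseteq U'\subseteq U+W$, then $(U',W)$ is good. Indeed, weak union gives $(U\perp\!\!\!\perp W\mid U'\cap W)$, and $U'=U+(U'\cap W)$. The space $W$ can be enlarged in the same way.

Let $(I,J)$ be a witness, write $[i]=\{1,\dots,i\}$, and put $U_i=\Phi_{I\cap[i]}$ and $W_i=\Phi_{J\cap[i]}$. Then $U_i+W_i=L_{[i]}$. We show by induction that $(U_i,W_i)$ is good. The case $i=0$ is trivial.

Suppose $i\in I$, the other case being symmetric. With $U'=U_{i-1}+P_i$, the pair $(U',W_{i-1})$ is good by enlargement. Since $Z_i$ is a function of $U'$ and of noise independent of $L_{[i-1]}$, we have $(Z_i\perp\!\!\!\perp W_{i-1}\mid U')$. Contraction gives $(U_i\perp\!\!\!\perp W_i\mid U'\cap W_i)$. Finally $U'\cap W_i=U_i\cap W_i$, because $Z_i\notin L_{[i-1]}$.

Now enlarge $(U_N,W_N)$ to $(A+\bar C+\Phi_I,\ B+\bar C+\Phi_J)$. This gives $(A\perp\!\!\!\perp B\mid\bar C)$, and $\bar C$ carries the same information as $C$.

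⇒ For $I\subseteq S$, let $D_I$ be the intersection in Definition 3, with $J=S\setminus I$. Choose $\xi\in\mathbb R^S$ such that $\bar C$ vanishes at $\xi$, and such that a space $D_I$ or $P_i$ vanishes at $\xi$ only if it is contained in $\bar C$. This is possible because a real vector space is not a finite union of proper subspaces.

Let $\mathbb K$ be the countable field generated by the coordinates of $\xi$ and the coefficients of the network and the query. Choose reals $\theta_i$ such that $1,\theta_1,\dots,\theta_N$ are linearly independent over $\mathbb K$. Let $\mathbf p_i$ be the vector of values of the parents of $Z_i$, and let $\mathbf p_i(\xi)$ be its value at $\xi$. Define

$$Z_i:=\begin{cases}0&\text{if }\mathbf p_i=0\ne\mathbf p_i(\xi),\\ \xi_i&\text{if }\mathbf p_i=\mathbf p_i(\xi)\neq0,\\ 0\text{ or }\xi_i\text{, by a fair coin}&\text{if }\mathbf p_i=\mathbf p_i(\xi)=0,\\ \theta_i&\text{otherwise.}\end{cases}$$

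For a noise-free node, the third case requires $P_i\subseteq\bar C$. Then $Z_i\in\bar C$ and $\xi_i=0$, so no coin is needed. The model is therefore admissible.

The outcomes $0$ and $\xi$ both have positive probability, and both give $C=0$. If the independence is entailed, some outcome $\eta$ of positive probability therefore satisfies

$$A(\eta)=A(\xi),\qquad B(\eta)=0,\qquad C(\eta)=0 .$$

Since $\bar C$ is a function of $C$, it vanishes at $\eta$ as it does at $0$.

Suppose $\eta_i=\theta_i$ for some $i$. Every form over $\mathbb K$ in which $Z_i$ occurs then takes a value outside $\mathbb K$. Following a chain from $i$, we get $\eta_{i_r}=\theta_{i_r}$ for every $r$. Some form of the query then takes a value outside $\mathbb K$, which contradicts the display.

So the fourth case never occurs at $\eta$, and on each $\Phi_i$ the outcome $\eta$ agrees with $\xi$ or with $0$. Let $I$ be the set of indices at which it agrees with $\xi$. Then $\eta$ agrees with $\xi$ on $A+\bar C+\Phi_I$ and with $0$ on $B+\bar C+\Phi_J$. Hence $D_I$ vanishes at $\xi$, which forces $D_I=\bar C$. □

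Let $\pi_I$ denote the coordinate projection of $L_S$ onto $L_I$.

**Lemma 1.** *A partition $(I,J)$ is a witness if and only if*

1. *$\pi_I\bar C\subseteq\bar C$, and*
2. *$A+\Phi_I\subseteq\bar C+L_I$ and $B+\Phi_J\subseteq\bar C+L_J$.*

*Consequently, Algorithm 1 is correct.*

*Proof.* Let $U\supseteq L_I$ and $W\supseteq L_J$ be the two spaces in Definition 3. If $U\cap W=\bar C$ and $u\in U$, then $\pi_Ju=u-\pi_Iu$ lies in $U\cap W=\bar C$. Together with the symmetric statement, this gives both conditions. Conversely, under the two conditions, any $u\in U\cap W$ has both projections in $\bar C$, and so lies in $\bar C$.

Condition 1 holds if and only if each echelon row lies in $L_I$ or in $L_J$. For the forward direction, take a row with pivot in $I$. Its $J$-part is an element of $\bar C$ with no pivot coordinate, and so is zero. The same holds with $I$ and $J$ exchanged, and the converse is immediate.

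Given condition 1, the linear map $\mathrm{rem}$ has kernel $\bar C$ and preserves $L_I$ and $L_J$. Thus $\phi\in\bar C+L_I$ if and only if $\mathrm{rem}(\phi)\in L_I$, and likewise for $J$. The witnesses are therefore exactly the partitions with no edge between $I\cup\{\star_A\}$ and $J\cup\{\star_B\}$. □

**Theorem 2** (a faithful DBCM).

*Proof.* Soundness follows from Theorem 1. The argument for the converse works for any coefficients in the linear nodes. Here $\bar C$ is the span of $C$.

*Step 1: Gaussian models.* Regard $\beta_{ip}\in\mathbb R$ and $\omega_i=\sigma_i^{-2}>0$ as fixed parameters that may differ between times. The forms $g_i=Z_i-\sum_p\beta_{ip}p$ are then independent normals with variances $1/\omega_i$. Choose coordinates on the subspace $\{C=0\}$ of $\mathbb R^S$, and let $\hat u$ be the coefficient vector of the restriction of a form $u$. Then

$$\langle u,w\rangle:=\mathrm{Cov}(u,w\mid C)=\hat u^\top K^{-1}\hat w,\qquad K=\sum_i\omega_i\hat g_i\hat g_i^\top .$$

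This is a rational function of the parameters. We write $\equiv0$ when it vanishes identically, and claim that $\langle A,B\rangle\equiv0$ implies Δ-separation.

Choose subspaces $U\supseteq A+\bar C$ and $W\supseteq B+\bar C$ of $L_S$ with $\langle U,W\rangle\equiv0$ and $\dim U+\dim W$ maximal. Since $\langle u,u\rangle>0$ for $u\notin\bar C$, we have $U\cap W=\bar C$. It suffices to show that each $\Phi_i$ lies in $U$ or in $W$.

For $g\in\Phi_i$ and small $s$, replacing $g_i$ by $g_i+sg$ stays within the family, after rescaling $\omega_i$. Differentiating $\langle u,w\rangle=0$ at $s=0$ gives

$$\langle u,g_i\rangle\langle g,w\rangle+\langle u,g\rangle\langle g_i,w\rangle=0\qquad(u\in U,\ w\in W).\tag{1}$$

Taking $g=g_i$ gives $\langle u,g_i\rangle\langle g_i,w\rangle\equiv0$. Suppose $\langle u,g_i\rangle\not\equiv0$ for some $u\in U$. Then $\langle g_i,W\rangle\equiv0$, so (1) gives $\langle\Phi_i,W\rangle\equiv0$, and $\Phi_i\subseteq U$ by maximality. The same holds with $U$ and $W$ exchanged.

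The remaining case is $\langle U+W,g_i\rangle\equiv0$. Differentiating $\langle w,g_i\rangle=0$ in the same way gives

$$\langle w,g\rangle\,\bigl(1-\omega_i\langle g_i,g_i\rangle\bigr)\equiv0\qquad(w\in W,\ g\in\Phi_i).$$

So $\Phi_i\subseteq U$ unless $\langle g_i,g_i\rangle$ is identically $1/\omega_i$. In that event, conditioning on $C$ does not reduce the variance of $g_i$. Hence $g_i$ is uncorrelated with $C$, and therefore also with $A$ and $B$, for all parameters.

This is impossible. Take a chain $i_0,\dots,i_d$ from $i$ to a form $\phi$ of the query. Give coefficient $s$ to the parent used at each link, set every other $\beta$ to $0$, and set every $\omega$ to $1$. By induction, $\mathrm{Cov}(Z_{i_r},g_i)$ is a polynomial in $s$ of degree exactly $r$, while the basic nodes off the chain are uncorrelated with $g_i$. So $\mathrm{Cov}(\phi,g_i)$ is a nonzero polynomial. This proves the claim.

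*Step 2: the grid.* Suppose the query is not Δ-separated. By Step 1, there are $\phi\in A$ and $\psi\in B$ for which $\hat\phi^\top\mathrm{adj}(K)\hat\psi$ is a nonzero polynomial. Every minor of $K$ is affine in each rank-one summand. The polynomial thus has degree at most one in each $\omega_i$ and at most two in each $\beta_{ip}$. Hence $\langle\phi,\psi\rangle\ne0$ at some point of the grid $\omega_i\in\{1,\frac14\}$, $\beta_{ip}\in\{-1,0,1\}$. In particular, $\phi,\psi\notin\bar C$.

*Step 3: the mixture.* The law in the theorem is a finite mixture, with positive weights, of the Gaussian laws at all grid points. Let $c$ be a basis of $\bar C$.

If $\psi\in\bar C+\mathbb R\phi$, independence would make $\phi$ a function of $c$. This is impossible because $(\phi,c)$ has a density.

Otherwise $(\phi,\psi,c)$ has a continuous positive density. Its restriction to $c=0$ is

$$f(y,z)=\sum_\nu\kappa_\nu\, e^{-Q_\nu(y,z)},$$

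where $\kappa_\nu>0$ and the $Q_\nu$ are quadratic forms. By Step 2, some $Q_\nu$ has a nonzero $yz$ term. Independence would give $f(y,z)f(0,0)=f(y,0)f(0,z)$. No exponent on the right has a $yz$ term, and the positive terms on the left cannot cancel. Exponentials of distinct quadratic forms are linearly independent, as one sees by restricting to a line on which the forms differ. The identity is therefore false. □

In a DBCM all substitution coefficients are positive. So for a query made of nodes, $S$ indexes exactly the basic nodes of $G=An(A\cup B\cup C)$. Given a witness, we write $U=\bar C+L_I$ and $W=\bar C+L_J$. By Lemma 1 these are the two spaces of Definition 3.

Call a node an *anchor* if it belongs to the query or is a parent of a basic node of $G$. Anchors and basic nodes lie in $U\cup W$. Every linear node of $G$ has a directed path to an anchor, possibly of length zero, that consists of linear nodes.

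**Lemma 2.** *If every node of $G$ lies in $U\cup W$, then $C^*$ d-separates $A\setminus C^*$ from $B\setminus C^*$.*

*Proof.* The nodes of $G$ in $U\cap W$ are those of $C^*$. The family of a basic node lies in $U$ or in $W$. The family of a linear node has three members, each in the span of the other two. Two of them lie in the same space, so all three do.

Thus no edge of the moral graph of $G$ joins $U\setminus W$ to $W\setminus U$. Separation in the moral graph of the ancestral set is equivalent to d-separation [Lauritzen et al., 1990]. □

**Theorem 3** (conditioning on the latest slice).

*Proof.* Since d-separation is sound, we need only treat an entailed statement. It has a witness by Theorem 2.

For a variable $X$ of order $k$, put $e_l=\Delta^lX^0$ for $l<k$, and $e_{k+s}=\Delta^kX^s$ for $s\ge0$. By induction on $s$, the basic nodes occurring in an integral node $y=\Delta^lX^s$ are exactly $e_l,\dots,e_{l+s}$. For $s\le T$ we claim:

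(∗) If $0\ne c\in\bar C$ and the support of $c$ lies within that of $y$, then $y\in C$ and $c$ is a multiple of $y$.

The only nodes of slice $T$ that involve any of $e_0,\dots,e_{k-1+T}$ are the integral nodes of $X$, and they involve nothing else. So $c$ is a combination of integral nodes $\Delta^{l'}X^T\in C$. Let $l_0$ and $l_1$ be the least and greatest $l'$ used. Both $e_{l_0}$ and $e_{l_1+T}$ occur in $c$, so $l\le l_0$ and $l_1+T\le l+s$. Hence $s=T$ and $l_0=l_1=l$, which proves (∗).

If an integral node $y$ lies in $U$, then $\pi_Jy\in\bar C$. By (∗), $\pi_Jy$ is $0$ or $y$, so $y$ lies in $L_I$ or in $L_J$. The same holds for $y\in W$. The parents of a linear node have supports inside its own, so this property passes backward from the anchors. Lemma 2 therefore applies.

It remains to check that $C^*=C$. For integral nodes this is (∗). A node $\Delta^kX^s$ with $k\ge1$ and $s<T$ is excluded by (∗) applied to $y=\Delta^{k-1}X^T$. Every remaining node is basic and occurs in no other node of slice $T$. □

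**Lemma 3.** *Suppose all orders are at most two, and give each integral equation arbitrary positive coefficients. Whether a finite set $R$ of nodes is linearly independent does not depend on those coefficients, and a finite automaton decides it.*

*Proof.* Different variables use disjoint basic nodes. Order zero is trivial, and a variable of order one behaves like the rows $v,a$ of a variable of order two. So consider $x,v,a$.

Impose the equations $y=0$, $y\in R$, in the order $x^0,v^0,a^0,x^1,\dots$. The set $R$ is independent if and only if no equation is implied by the earlier ones. An equation $a^t=0$ never is, because $a^t$ is a new coordinate.

The values of $(x^t,v^t)$ still permitted form a subspace, initially the whole plane. Advancing one step sends $(x,v)$ to $(\lambda x+\mu v,\ \lambda'v+\mu'a)$ with positive coefficients. Writing "rising" for any line of positive slope, the subspace evolves as follows.

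| subspace | impose $x=0$ | impose $v=0$ | advance, $a^t\in R$ | advance, $a^t\notin R$ |
|---|---|---|---|---|
| plane | $\{x=0\}$ | $\{v=0\}$ | plane | plane |
| $\{x=0\}$ | *implied* | origin | rising | plane |
| $\{v=0\}$ | origin | *implied* | $\{v=0\}$ | plane |
| rising | origin | origin | rising | plane |
| origin | *implied* | *implied* | origin | $\{x=0\}$ |

The table does not involve the coefficients. □

**Theorem 4** (second-order systems are graphical).

*Proof.* We allow arbitrary positive coefficients throughout.

*Part 1.* Sufficiency holds because d-separation is sound and $C^*$ carries the same information as $C$. For necessity, take a witness. By Lemma 2 and backward induction from the anchors, it is enough to prove the following: if a linear node $y=\lambda y'+\mu y''$ of $G$ lies in $U$, then $y'\in U\cup W$. The cases involving $y''$ or $W$ are symmetric.

Double $\lambda$ in this one equation, and mark the resulting forms with a tilde. Basic nodes do not change, every node changes by a multiple of $y'$, and $\tilde y=y+\lambda y'$. Let $\tilde C$ be the new span of the nodes of $C$. By Lemma 3, every set of nodes keeps its rank. Counting dimensions gives

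$$\dim\tilde C=\dim\bar C,\qquad(\tilde C+L_I)\cap(\tilde C+L_J)=\tilde C,\qquad\tilde y\in\tilde C+L_I .$$

If $\tilde C=\bar C$, then $\lambda y'=\tilde y-y\in U$, as required.

Otherwise $\bar C+\tilde C=\bar C+\mathbb Ry'$, with $y'\notin\bar C$. As in Lemma 1, $\pi_I$ preserves both $\bar C$ and $\tilde C$. So $\pi_Iy'$ equals $\kappa y'$ modulo $\bar C$, for some scalar $\kappa$. Since $\pi_I$ is idempotent, $\kappa$ is $1$ or $0$. In the first case $y'\in U$, and in the second $y'\in W$.

*Part 2.* By Lemma 3, $C^*$ does not depend on the coefficients. Now apply part 1.

*Part 3.* The run of the automaton in Lemma 3 can be encoded by sets of nodes, so linear independence is MSO-definable. A node $y$ lies in $\bar C$ if and only if $y\in C$, or $R\cup\{y\}$ is dependent for some independent $R\subseteq C$. Ancestry and d-separation are MSO-definable as well. The criterion is thus graphical, and its language is effectively regular.

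*Part 4.* Divide $\mathbb N^r$ into finitely many regions according to the relative order of $0$ and all the numbers $\ell(n)$ and $\ell'(n)+1$. On each region the statement is a word $b_1^{d_1(n)}\cdots b_q^{d_q(n)}$, with fixed letters and affine exponents. The state that a deterministic automaton reaches after reading $b^d$ is an eventually periodic function of $d$. Acceptance is therefore a computable Boolean combination of linear inequalities and congruences in $n$. Presburger arithmetic is decidable, so emptiness is too. □

**Theorem 5** (third-order systems are not graphical).

*Proof.* Let $X$ have order $k\ge3$, and write $x,v,a,j$ for $\Delta^{k-3}X,\dots,\Delta^kX$. The forms $x^0,x^1,\dots$ are linearly independent, since each involves a new basic node. Also $j^{t-1}=v^{t+1}-2v^t+v^{t-1}$.

*Part 1.* We first encode squaring. For $u,w\in\mathbb N$, put $s=u+2$, $q=w+3u+1$ and $T=s+q$. Let

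$$A=\{x^T\},\qquad B=\{x^{T+1}\},$$

$$C=\{x^0,v^{s-1},v^T\}\cup\{j^t:0\le t\le T-2,\ t\ne s-1\}.$$

Since $v^T\in C$, we have $A+\bar C=B+\bar C$. So Δ-separation requires $x^T\in\bar C$. Conversely, if $x^T\in\bar C$, then $I=\emptyset$ gives a witness.

The solutions of $C=0$ have $x^0=0$, and their velocity is affine on $[0,s]$ and on $[s,T]$, with zeros at $s-1$ and $T$. With $\rho=v^s$ arbitrary, this means

$$v^t=\rho\,(t-s+1)\quad(0\le t\le s),\qquad v^t=\rho\,\frac{T-t}{q}\quad(s\le t\le T).$$

Therefore

$$x^T=\sum_{t=0}^{T-1}v^t=\frac\rho2\bigl(q+1-s(s-1)\bigr)=\frac\rho2\,(w-u^2).$$

The statement is entailed if and only if $w=u^2$.

All forms in this statement lie in the span of $x^0,\dots,x^{T+1}$. Place a second copy so that it starts at time $T+2$, continue in the same way, and take the unions of the sets $A$, $B$ and $C$. Again $A+\bar C=B+\bar C$, so the combined statement is entailed exactly when $A\subseteq\bar C$. The copies use disjoint sets of the independent forms $x^t$, so this holds if and only if it holds in every copy.

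All window endpoints are affine in the parameters. We thus obtain a template for any finite system $w_i(n)=u_i(n)^2$, where $u_i$ and $w_i$ are affine with coefficients in $\mathbb N$.

By introducing unknowns, any polynomial equation over $\mathbb N$ becomes a system of products $n_1n_2=n_3$ and equations $\ell=\ell'$ between such affine functions. Both kinds reduce to squaring:

- $\ell=\ell'$ if and only if some $w$ satisfies $w=\ell^2$ and $w=(\ell')^2$.
- $n_1n_2=n_3$ if and only if some $w_1,w_2$ satisfy $w_1=n_1^2$, $w_2=n_2^2$ and $w_1+w_2+2n_3=(n_1+n_2)^2$.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set is a projection of the set of solutions in $\mathbb N$ of an integer polynomial equation, and solvability of such equations is undecidable [Matiyasevich, 1993]. Our construction is effective, so part 1 follows.

*Part 2.* If the language were regular, the proof of Theorem 4, part 4, would make $\{(u,w):w=u^2\}$ definable in Presburger arithmetic. The set of squares would then be definable too. But the definable subsets of $\mathbb N$ are eventually periodic.

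*Part 3.* Take $u=w=0$, so that $A=\{x^3\}$, $B=\{x^4\}$ and $C=\{x^0,v^1,v^3,j^0\}$. With step lengths $h_t$, the solutions of $C=0$ have $a^0$ arbitrary, $v^0=-h_0a^0$ and $v^2=h_1a^0$. Hence $x^3=(h_1h_2-h_0^2)\,a^0$. The statement is entailed if and only if $h_1h_2=h_0^2$. □
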